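# A MARGIN IDENTITY FOR ROBUST UNNORMALIZED GATING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A gate combines $p$ frozen experts into one model that should fit every mixture of their source domains. The main theorem of Anonymous (2026) states that the bounded family $\mathcal G_{\infty,1}$ contains a minimax gate whose divergence from any mixture is at most the log-sum-exp of the expert errors minus the Jensen-Shannon divergence of the sources. We give a short, self-contained proof by computing the slack in this inequality exactly, for every gate, as an average of $p$ *margins*. The minimax gates are those that maximize the smallest margin, and a constant gate has non-negative margins by inspection. The only outside facts used are $\log t\le t-1$ and the extreme value theorem for continuous functions. The same identity gives the accompanying lower bound by pigeonhole, and a strictly better upper bound whenever two experts overlap.

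## 1 INTRODUCTION

Multiple-source adaptation asks for one predictor that performs well on every mixture of several domains (Mansour et al., 2008). Cortes et al. (2026) posed the generative version as a game between a normalized gate and an adversarial mixture. Anonymous (2026) replaced normalization by the ceiling $\sum_k\max_x g(x,k)\le1$ and proved an existence theorem and risk bound for the resulting family $\mathcal G_{\infty,1}$. That result, their Theorem 5, is the subject of this note. Appendix A discusses other related work.

Their proof, the only one we know, passes through a second, linearized game. It solves that game, bounds its value by a computation cited from Cortes et al. (2026), and transfers the bound back by a mixture lemma. The agreement of the two games is established separately, by convexity (their Eq. 29). *A single identity does the work of the lemma, the computation and the comparison of games* (Table 1).

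Table 1: Steps of the two proofs. Numbers in the middle column refer to Anonymous (2026).

| Step | Earlier proof | This proof |
|---|---|---|
| Jensen-Shannon term | Mixture lemma (Lemma 4) | Eq. (3) |
| Log-sum-exp term | Cited risk estimate for a constant gate | Eq. (3), with every ratio at least 1 for that gate |
| Worst-case mixture | Linearized game and convexity in $\lambda$ (Eq. 29) | Read off Eq. (3) |
| Existence | Compactness and extended-valued lower semicontinuity | Compactness and continuity |

Our contributions are the following.

**(i) A Direct Proof.** We prove the full theorem, for every minimax gate, with no added assumption (Theorem 2).

**(ii) Both Bounds from One Identity.** The lower bound and the optimal constant gate, proved separately in Anonymous (2026, Theorem 15 and Proposition 14), follow in a few lines (Proposition 4). So does a sharper upper bound (Proposition 5).

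**Novelty relative to Anonymous (2026).** The earlier proof is already short, and the saving is correspondingly modest. We keep its use of compactness and its constant softmax gate, which is due to Cortes et al. (2026). Our identity is a re-centered form of the classical compensation identity (Topsøe, 1967), and we derive it from scratch. What we add is the centering. Measuring every gate against the softmax-weighted experts makes the claimed bound appear inside an equality, so that only a sign remains to be checked.

## 2 PRELIMINARIES

The setting is that of Anonymous (2026). The sources $\widehat{\mathsf p}_1,\dots,\widehat{\mathsf p}_p$ and experts $\widehat\pi_1,\dots,\widehat\pi_p$ are probability distributions on the finite set $\mathcal X_0=\bigcup_k\operatorname{supp}(\widehat{\mathsf p}_k)$. The errors $\epsilon_k=\mathsf D_{\rm KL}(\widehat{\mathsf p}_k\|\widehat\pi_k)$ are finite, so $\widehat\pi_k>0$ on $\operatorname{supp}(\widehat{\mathsf p}_k)$. For $\lambda$ in the probability simplex $\Delta_p$, let

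$$\widehat{\mathsf p}_\lambda=\sum_k\lambda_k\widehat{\mathsf p}_k,\qquad \mathsf D^\lambda_{\rm JSD}=\sum_k\lambda_k\mathsf D_{\rm KL}(\widehat{\mathsf p}_k\|\widehat{\mathsf p}_\lambda).$$

Terms of weight zero are omitted from sums and expectations, and $\log0=-\infty$. For distributions $\mathsf p$ and $\mathsf q$, the inequality $\log t\le t-1$ gives $-\mathsf D_{\rm KL}(\mathsf p\|\mathsf q)\le\mathbb E_{\mathsf p}[\mathsf q/\mathsf p]-1\le0$. Hence $\mathsf D^\lambda_{\rm JSD}\ge0$. By its definition, $\mathsf D^\lambda_{\rm JSD}=0$ at the vertices of $\Delta_p$.

**Gates and the Game.** The bounded family is

$$\mathcal G_{\infty,1}=\Big\{g\colon\mathcal X_0\times\{1,\dots,p\}\to[0,\infty)\ :\ \sum_k\max_x g(x,k)\le1\Big\}.$$

It is a closed subset of a finite-dimensional unit cube, hence compact. A gate defines the model $\pi_g(x)=\sum_k g(x,k)\widehat\pi_k(x)$, with mass $Z_g=\sum_x\pi_g(x)$ and loss

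$$\widetilde{\mathsf D}_{\rm KL}(\widehat{\mathsf p}_\lambda\|\pi_g)=\mathop{\mathbb E}_{x\sim\widehat{\mathsf p}_\lambda}\Big[\log\frac{\widehat{\mathsf p}_\lambda(x)}{\pi_g(x)}\Big]+Z_g-1.$$

A *solution* of the robust minimax game is a minimizer over $\mathcal G_{\infty,1}$ of $\max_{\lambda\in\Delta_p}\widetilde{\mathsf D}_{\rm KL}(\widehat{\mathsf p}_\lambda\|\pi_g)$. Finally, put

$$B=\log\sum_k e^{\epsilon_k},\qquad \sigma_k=e^{\epsilon_k-B},\qquad\text{so that }\sum_k\sigma_k=1.$$

## 3 MARGINS FOR BOUNDED GATING ($\mathcal G_{\infty,1}$)

We score a gate on source $k$ by comparing its model with the weighted expert $\sigma_k\widehat\pi_k$.

**Definition 1 (Margins).** *The margins of a gate $g$, with values in $[-\infty,\infty)$, are*

$$m_k(g)=1-Z_g+\mathop{\mathbb E}_{x\sim\widehat{\mathsf p}_k}\Big[\log\frac{\pi_g(x)}{\sigma_k\widehat\pi_k(x)}\Big],\qquad m(g)=\min_k m_k(g).\tag{1}$$

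### 3.1 Robust Solutions

**Theorem 2 (Robust Existence and Guarantee; Anonymous, 2026, Theorem 5).** *The robust minimax game has a solution. Every solution $g^*$ satisfies, for all $\lambda\in\Delta_p$,*

$$\widetilde{\mathsf D}_{\rm KL}(\widehat{\mathsf p}_\lambda\|\pi_{g^*})\le\log\Big[\sum_{k=1}^p e^{\epsilon_k}\Big]-\mathsf D^\lambda_{\rm JSD}.\tag{2}$$

*Proof.* Fix $g$ and $\lambda$. Wherever $\lambda_k\widehat{\mathsf p}_k(x)>0$,

$$\log\frac{\widehat{\mathsf p}_\lambda(x)}{\pi_g(x)}=\log\frac{\widehat{\mathsf p}_k(x)}{\sigma_k\widehat\pi_k(x)}-\log\frac{\widehat{\mathsf p}_k(x)}{\widehat{\mathsf p}_\lambda(x)}-\log\frac{\pi_g(x)}{\sigma_k\widehat\pi_k(x)},$$

both sides being $+\infty$ if $\pi_g(x)=0$. Sum over $(k,x)$ with weights $\lambda_k\widehat{\mathsf p}_k(x)$ and add $Z_g-1$. Since $\epsilon_k-\log\sigma_k=B$, we obtain

$$\boxed{\ \widetilde{\mathsf D}_{\rm KL}(\widehat{\mathsf p}_\lambda\|\pi_g)=B-\mathsf D^\lambda_{\rm JSD}-\sum_k\lambda_k m_k(g).\ }\tag{3}$$

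The right side is at most $B-m(g)$, with equality at a vertex of smallest margin. So the solutions of the game are exactly the maximizers of $m$. A maximizer exists because

$$e^{m(g)}=e^{1-Z_g}\min_k\prod_{x\in\operatorname{supp}(\widehat{\mathsf p}_k)}\Big(\frac{\pi_g(x)}{\sigma_k\widehat\pi_k(x)}\Big)^{\widehat{\mathsf p}_k(x)}$$

is continuous on the compact set $\mathcal G_{\infty,1}$. This set contains the constant gate $g(x,k)=\sigma_k$, for which $Z_g=1$ and every ratio in the product is at least 1. Hence every maximizer has $m(g^*)\ge0$, and (3) gives (2). $\square$

### 3.2 Normalized, Lower and Sharper Bounds

The next three results are proved in Appendix B.

**A. The Normalized Model.** Let $\Delta(Z)=Z-1-\log Z\ge0$. Rescaling recovers Eq. 6 of Anonymous (2026).

**Corollary 3 (Normalization Bonus).** *Every solution has $Z_{g^*}>0$ and satisfies, for all $\lambda\in\Delta_p$,*

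$$\mathsf D_{\rm KL}(\widehat{\mathsf p}_\lambda\|\pi_{g^*}/Z_{g^*})\le B-\mathsf D^\lambda_{\rm JSD}-\Delta(Z_{g^*}).$$

**B. Disjoint Experts.** Because (3) is an equality, an upper bound on one margin is a lower bound on the worst-case loss.

**Proposition 4 (Lower Bound and Optimal Constant Gate; Anonymous, 2026).** *Suppose the experts have pairwise disjoint supports. For $g\in\mathcal G_{\infty,1}$, let $M=\sum_k\max_xg(x,k)$. Then*

$$\max_\lambda\widetilde{\mathsf D}_{\rm KL}(\widehat{\mathsf p}_\lambda\|\pi_g)\ge B-\log M+Z_g-1.\tag{4}$$

*If $Z_g>0$, then $\max_\lambda\mathsf D_{\rm KL}(\widehat{\mathsf p}_\lambda\|\pi_g/Z_g)\ge B-\log(M/Z_g)$. Among constant gates, the least worst-case loss is $B$, and it is attained at $\sigma$.*

Their Theorem 15 has the additional non-negative term $\mathsf D^\lambda_{\rm JSD}$ inside each maximum, and so follows from this statement.

**C. Overlapping Experts.** The proof of Theorem 2 needs a model that dominates each $\sigma_k\widehat\pi_k$. Their pointwise maximum does so with no more mass than their sum. The mass saved is

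$$\beta=1-\sum_x\max_k\sigma_k\widehat\pi_k(x),$$

which is the Bayes error of guessing $k\sim\sigma$ from a sample of $\widehat\pi_k$.

**Proposition 5 (Bayes Error Improvement).** *Every solution satisfies $\widetilde{\mathsf D}_{\rm KL}(\widehat{\mathsf p}_\lambda\|\pi_{g^*})\le B-\mathsf D^\lambda_{\rm JSD}-\beta$ for all $\lambda\in\Delta_p$. Moreover, $\beta>0$ unless the expert supports are pairwise disjoint.*

## 4 CONCLUSION

The robust guarantee for $\mathcal G_{\infty,1}$ says precisely that a minimax gate has non-negative margins. Once this is written as the identity (3), the theorem follows by maximizing a continuous function and inspecting one gate. The convergence, generalization, sampling and distillation results of Anonymous (2026) are separate statements and are not treated here.

## REFERENCES

Anonymous. Unnormalized relaxations for robust modular learning. Submission to ICLR 2027, 2026.

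Arindam Banerjee, Srujana Merugu, Inderjit S. Dhillon, and Joydeep Ghosh. Clustering with Bregman divergences. *Journal of Machine Learning Research*, 6:1705–1749, 2005.

Andrew R. Barron and Thomas M. Cover. Minimum complexity density estimation. *IEEE Transactions on Information Theory*, 37(4):1034–1054, 1991.

Corinna Cortes, Mehryar Mohri, and Yutao Zhong. A theoretical framework for modular learning of robust generative models. *arXiv:2602.17554*, 2026.

Yishay Mansour, Mehryar Mohri, and Afshin Rostamizadeh. Domain adaptation with multiple sources. In *Advances in Neural Information Processing Systems*, 2008.

Yuri M. Shtarkov. Universal sequential coding of single messages. *Problems of Information Transmission*, 23(3), 1987.

Flemming Topsøe. An information theoretical identity and a problem involving capacity. *Studia Scientiarum Mathematicarum Hungarica*, 2:291–292, 1967.

Noga Zemer, Yishay Mansour, and Shai Fine. Convex information-theoretic formulation for source-free multiple-source domain adaptation. *arXiv:2612.35825*, 2026.

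## A Further Discussion of Related Work

### A.1 Multiple-Source Adaptation and Robust Gating

Mansour et al. (2008) obtain a robust combination of predictors by a fixed-point argument. Zemer et al. (2026) give a convex formulation of that prediction problem based on channel capacity.

For normalized generative gates, Cortes et al. (2026) apply Kakutani's theorem to a linearized game. They obtain a saddle point $(\lambda^*,g^*)$ and a bound containing an *overlap gain*. In our notation this gain is $\sum_k\lambda_k^*m_k(\sigma)$, so Definition 1 extends their quantity from the constant gate to all gates. We do not reprove their saddle-point result. The theorem of Anonymous (2026) asserts no saddle point, and its original proof already needs no fixed-point or minimax theorem.

### A.2 Information Identities and Universal Coding

The compensation identity splits an average divergence into the divergence of the mixture and a Jensen-Shannon term (Topsøe, 1967). The same decomposition holds for Bregman divergences (Banerjee et al., 2005). Lemma 4 of Anonymous (2026) and our Eq. (3) are both forms of it.

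Bounding a mixture below by one weighted component is standard in universal coding. The pointwise maximum in Proposition 5 is the device behind two-part codes (Barron & Cover, 1991) and normalized maximum likelihood (Shtarkov, 1987).

## B Proofs for Section 3.2

We use two formulas. The first was established in the proof of Theorem 2. The second holds for $Z_g>0$ by the definition of $\widetilde{\mathsf D}_{\rm KL}$.

$$\max_\lambda\widetilde{\mathsf D}_{\rm KL}(\widehat{\mathsf p}_\lambda\|\pi_g)=B-m(g),\tag{5}$$

$$\mathsf D_{\rm KL}(\widehat{\mathsf p}_\lambda\|\pi_g/Z_g)=\widetilde{\mathsf D}_{\rm KL}(\widehat{\mathsf p}_\lambda\|\pi_g)-\Delta(Z_g).\tag{6}$$

### B.1 The Normalized Model

*Proof of Corollary 3.* A gate of mass zero has margin $-\infty$, whereas $m(g^*)\ge0$. So $Z_{g^*}>0$, and the bound follows from (2) and (6). $\square$

### B.2 Disjoint Experts

*Proof of Proposition 4.* Put $w_k=\max_xg(x,k)$. Since $\sum_kw_k=\sum_kM\sigma_k$, some $k$ has $w_k\le M\sigma_k$. On $\operatorname{supp}(\widehat{\mathsf p}_k)\subseteq\operatorname{supp}(\widehat\pi_k)$ the other experts vanish, so $\pi_g\le M\sigma_k\widehat\pi_k$ there. Thus

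$$m(g)\le m_k(g)\le1-Z_g+\log M,$$

and (5) gives (4). Subtracting $\Delta(Z_g)$ gives the normalized bound, by (6).

A constant gate has $Z_g=M$, so $m(g)\le1-M+\log M\le0$. The constant gate $\sigma$ has $m(\sigma)\ge0$. It is therefore optimal among constant gates, and by (5) its worst-case loss is $B$. $\square$

### B.3 Overlapping Experts

*Proof of Proposition 5.* For each $x$, choose an index $k(x)$ maximizing $\sigma_k\widehat\pi_k(x)$, and set $h(x,k)=\sigma_k\mathbf 1[k=k(x)]$. Then $h\in\mathcal G_{\infty,1}$, $\pi_h=\max_k\sigma_k\widehat\pi_k$ and $Z_h=1-\beta$. Every ratio in (1) is at least 1 for $h$, so $m(g^*)\ge m(h)\ge\beta$. The bound follows from (3).

Finally, $\beta=\sum_x\big[\sum_k\sigma_k\widehat\pi_k(x)-\max_k\sigma_k\widehat\pi_k(x)\big]$. Each bracket is non-negative, and it is positive exactly when at least two experts are positive at $x$. $\square$
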